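\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Injectivity of Deep KKL Observers:\\
Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep Kazantzis--Kravaris/Luenberger (KKL) observer feeds the output of a system through a cascade of identical filters with pole $\beta$.
Theorem~1 of Tang (arXiv:2509.20596, version of August 12, 2026) asserts that if $m$ past outputs determine the state, then so do $m$ filters, for every $\beta\in(0,1)$.
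\emph{This statement is false, so it cannot be proved at full strength.}
There is even a smooth area-preserving system whose state is determined by eight past outputs, and for which every order and every $\beta\in(0,1)$ fail.
We prove a corrected theorem by one application of the maximum principle.
Under the original hypotheses, states at any prescribed distance are separated once the order is large.
Suppose also that the state is a Lipschitz function of $m$ past outputs, and that the Lipschitz constant of the $j$-th past output is $O(L^j)$, with $L\geq1$.
Then exact injectivity holds at an explicit order for every $\beta<1/L$, and at order $m$ for small $\beta$.
The threshold $1/L$ is sharp.
The accompanying error bound for kernel regression also fails as stated, and we give a short proof of a corrected bound, assuming injectivity and the original range condition.
\end{abstract}

\section{Introduction}
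A state observer recovers the state of a dynamical system from its measured output.
In the \emph{KKL} design \cite{KK,AP}, the output drives a stable linear filter, whose state converges to a function $\zeta(x)$ of the system state.
The estimate is then obtained by inverting $\zeta$.
Whether the inverse is computed from a model or learned from data, the design therefore rests on the \emph{injectivity} of $\zeta$.

\paragraph{Injectivity of KKL mappings}
For backward distinguishable discrete-time systems with $\mathcal C^1$ Lipschitz data, Brivadis, Andrieu, and Serres \cite{BAS} proved injectivity for almost every choice of sufficiently many, sufficiently small, distinct poles.
Tran and Bernard \cite{TB} obtained Lipschitz injectivity for sufficiently fast filters under a Lipschitz form of distinguishability.
Recent continuous-time results for nonlinear filters \cite{ABBPW,AOR} also require strong enough contraction.
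Cascades with one repeated pole were analyzed in continuous time by Brivadis, Andrieu, Bernard, and Serres \cite{BABS}.
They identified the stages of the cascade with derivatives with respect to the pole, and showed that a long cascade separates the pairs in a given compact set of pairs of distinct states.
This is the earlier work closest to ours.

\paragraph{The claim for measure-preserving systems}
Tang \cite{Tang} builds data-driven observers on a discrete-time cascade.\footnote{All references to \cite{Tang} concern the version dated August 12, 2026. A revision dated December 13, 2026 exists. We have not checked its theorem statements and make no claim about them.}
The central result, Theorem~1 there, states that backward distinguishability in a uniform time $m$ makes the cascade of order $m$ injective for each fixed pole $\beta\in(0,1)$.
Its proof supposes that $m$ Taylor coefficients of a holomorphic function vanish at $\beta$, and then evaluates them at $0$.
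That step is invalid, and the conclusion fails already for the map $x\mapsto1/x$ on $[\beta,1/\beta]$ with the state itself as output.

\paragraph{Contributions and organization of this work}
We set out to simplify the proof of that theorem.
Since it is false, our positive result necessarily has either a weaker conclusion or stronger hypotheses.
\begin{enumerate}
\item Theorem~\ref{thm:main} gives injectivity up to any prescribed resolution, at large order, under the original hypotheses. It gives exact injectivity under the Lipschitz conditions of Assumption~\ref{as:L} when $\beta L<1$ and the order is large, or when $\beta$ is small and the order is $m$. All three conclusions are read off one inequality. The proof needs no binomial recursion, nested sets, genericity lemma, or separate high-gain expansion.
\item Propositions~\ref{prop:one}--\ref{prop:sharp} show that the order may have to exceed $m$, and that neither the lower Lipschitz bound nor the condition $\beta L<1$ can be dropped.
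\item The regression bound in Theorem~3 of \cite{Tang} fails for a fixed truncation length. Theorem~\ref{thm:KRR} corrects its truncation term, assuming injectivity and the same range condition.
\end{enumerate}
Parts (a) and (c) of Theorem~\ref{thm:main} are counterparts of results in \cite{BABS} and \cite{TB}, respectively.
We are not aware of an earlier statement of part (b) or of the counterexamples.
The setting is fixed in \S\ref{sec:prelim}, injectivity is treated in \S\ref{sec:exist} and regression in \S\ref{sec:data}, and \S\ref{sec:concl} concludes.

\paragraph{Notation}
The distinguishability time is $m$ and the observer order is $p$; in \cite{Tang} both are called $m$.
Norms of vectors are Euclidean, $|\J|$ is the length of an interval $\J$, and $t_+=\max\{t,0\}$.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\X\subset\R^{d_x}$ is compact, $f:\X\to\X$ is a homeomorphism, and $h:\X\to\R$ is continuous.
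The system is
\[
x_{t+1}=f(x_t),\qquad y_t=h(x_t),\qquad t\in\Z .
\]
Our positive results use neither an invariant measure nor regularity of $\partial\X$.

\subsection{KKL observer}
\begin{definition}
The \emph{deep KKL mapping} of order $p\geq1$ and pole $\beta\in(0,1)$ is the bounded solution $\zeta=(\zeta_0,\dots,\zeta_{p-1}):\X\to\R^p$ of
\begin{equation}\label{eq:cascade}
\zeta_k\circ f=\beta\zeta_k+(1-\beta)\zeta_{k-1}\quad(0\le k<p),\qquad \zeta_{-1}:=h .
\end{equation}
\end{definition}

The solution is unique, because a bounded function $u$ with $u\circ f=\beta u$ vanishes.
To construct it, put $Y(w,x)=\sum_{j\ge0}h(f^{-j-1}(x))\,w^j$ for complex $|w|<1$.
Then
\[
Y(w,f(x))=h(x)+\beta Y(w,x)+(w-\beta)Y(w,x).
\]
Comparing Taylor coefficients at $w=\beta$ shows that $\zeta_k(x)=(1-\beta)^{k+1}\partial_w^kY(\beta,x)/k!$ solves \eqref{eq:cascade}.
This description by derivatives is the idea used in \cite{BABS,Tang}.

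For a pair $x,x'\in\X$, we write
\[
d_j=h(f^{-j-1}(x))-h(f^{-j-1}(x')),\qquad F(w)=\sum_{j\ge0}d_jw^j ,
\]
so that
\begin{equation}\label{eq:taylor}
\zeta_k(x)-\zeta_k(x')=(1-\beta)^{k+1}\,\frac{F^{(k)}(\beta)}{k!}.
\end{equation}
In particular, \emph{$\zeta(x)=\zeta(x')$ if and only if $F$ vanishes to order at least $p$ at $\beta$.}

\subsection{Backward distinguishability}
\begin{assumption}\label{as:D}
There is $m\ge1$ such that $\max_{0\le j<m}|d_j|>0$ whenever $x\ne x'$.
\end{assumption}

This is the condition that the proof in \cite{Tang} uses.
The condition printed there, as Assumption~4, is the stronger requirement that $d_{m-1}\neq0$ whenever $x\ne x'$, which amounts to injectivity of $h$.
The counterexamples below cover both readings.
For exact injectivity we need a quantitative version, whose first inequality is the Lipschitz distinguishability of \cite{TB}.

\begin{assumption}\label{as:L}
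There are $m\geq1$, $c_0,c_1>0$, and $L\ge1$ such that, for all $x,x'\in\X$,
\[
\max_{0\le j<m}|d_j|\ge c_0\|x-x'\|
\qquad\text{and}\qquad
|d_j|\le c_1L^j\|x-x'\|\quad(j\ge0).
\]
\end{assumption}

The second inequality holds, for instance, when $h$ is Lipschitz and $f^{-1}$ is $L$-Lipschitz.

\section{Existence of an Injective KKL Mapping}\label{sec:exist}

\subsection{The corrected theorem}
The hypotheses concern the Taylor coefficients of $F$ at $0$, whereas the observer sees those at $\beta$.
We pass from one point to the other by dividing by a Blaschke factor, as in the classical proof of Schwarz's lemma.

\begin{lemma}\label{lem:key}
Let $0<\beta<r<1$, $q=2\beta r/(\beta^2+r^2)<1$, and $\gamma=(2/(1-\beta))^p$.
For all $x,x'\in\X$ and $j\ge0$,
\begin{equation}\label{eq:key}
\beta^j|d_j|\le q^p\sum_{i\ge0}|d_i|r^i+2\gamma\,\|\zeta(x)-\zeta(x')\| .
\end{equation}
\end{lemma}

\begin{proof}
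Let $P$ be the Taylor polynomial of $F$ at $\beta$ of degree $p-1$.
For $|w|\le1$ we have $|w-\beta|\le2$, so \eqref{eq:taylor} gives $|P(w)|\le\gamma\|\zeta(x)-\zeta(x')\|$.
The function
\[
B(w)=\frac{r(w-\beta)}{r^2-\beta w}
\qquad\text{satisfies}\qquad
1-|B(w)|^2=\frac{(r^2-\beta^2)(r^2-|w|^2)}{|r^2-\beta w|^2}.
\]
Hence $|B|=1$ on $|w|=r$ and $|B|\le q$ on $|w|=\beta$.
Since $(F-P)/B^p$ is holomorphic on $|w|\le r$, the maximum principle yields
\[
\max_{|w|=\beta}|F-P|\le q^p\max_{|w|=r}|F-P| .
\]
Thus $\max_{|w|=\beta}|F|$ is at most the right-hand side of \eqref{eq:key}.
By Cauchy's estimate, it is at least the left-hand side.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\zeta$ be the deep KKL mapping of order $p$ and pole $\beta\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item Under Assumption~\ref{as:D}, for every $\beta$ and every $\eta>0$ there is $p_0$ such that, for $p\ge p_0$, the equality $\zeta(x)=\zeta(x')$ implies $\|x-x'\|<\eta$.
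\item Under Assumption~\ref{as:L}, let $\beta<1/L$, choose $r\in(\beta,1/L)$, and put $q=2\beta r/(\beta^2+r^2)$. Then $\zeta$ is injective, with a Lipschitz inverse on its image, whenever
\begin{equation}\label{eq:order}
c_1q^p<c_0\beta^{m-1}(1-rL).
\end{equation}
This holds for all sufficiently large $p$.
\item Under Assumption~\ref{as:L}, the same conclusion holds with $p=m$ if
$\beta<\min\bigl\{\frac1{2L},\frac{c_0}{2c_1(4L)^m}\bigr\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $r\in(\beta,1)$. If $\zeta(x)=\zeta(x')$, then \eqref{eq:key} gives
\[
\max_{j<m}|d_j|\le\frac{2\sup|h|}{\beta^{m-1}(1-r)}\,q^p .
\]
The right-hand side tends to $0$ as $p\to\infty$.
On the compact set of pairs with $\|x-x'\|\ge\eta$, the left-hand side is continuous and positive, hence bounded away from $0$.

(b) Inserting Assumption~\ref{as:L} in \eqref{eq:key} gives
\[
\Bigl(c_0\beta^{m-1}-\frac{c_1q^p}{1-rL}\Bigr)\|x-x'\|\le2\gamma\,\|\zeta(x)-\zeta(x')\| .
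\]

(c) Take $r=1/(2L)$. Then $q\le4L\beta$, so \eqref{eq:order} holds with $p=m$.
\end{proof}

\subsection{Counterexamples}
The proof of the corrected theorem is complete.
We now show why its restrictions are there.
The first example refutes Theorem~1 of \cite{Tang} under either reading of its hypothesis.

\begin{proposition}\label{prop:one}
Let $\beta\in(0,1)$, $\X=[\beta,1/\beta]$, $f(x)=1/x$, and $h(x)=x$.
Then $f$ is an analytic diffeomorphism preserving $\mathrm dx/x$, the function $h\circ f^{-1}$ is injective, and Assumption~\ref{as:L} holds with $m=L=1$.
The deep KKL mapping of order $1$ and pole $\beta$ is not injective.
\end{proposition}

\begin{proof}
The stated properties hold because $f$ is a bi-Lipschitz involution that changes the sign of $\log x$.
Substitution in \eqref{eq:cascade} shows that $\zeta_0(x)=(1/x+\beta x)/(1+\beta)$.
Hence $\zeta_0(1)=\zeta_0(1/\beta)=1$.
\end{proof}

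Under Assumption~\ref{as:D} alone, raising the order or moving the pole does not repair the statement.

\begin{proposition}\label{prop:annulus}
On a closed planar annulus there are a $\mathcal C^\infty$ area-preserving diffeomorphism $f$ and a $\mathcal C^\infty$ output $h$ with the following properties.
Assumption~\ref{as:D} holds with $m=8$, and the second inequality of Assumption~\ref{as:L} holds with $L=1$.
For every $p\geq1$ and every $\beta\in(0,1)$, the deep KKL mapping is not injective.
\end{proposition}

\begin{proof}
\emph{Construction.}
Parametrize the annulus by $\sqrt{2+s}\,(\cos\theta,\sin\theta)$, with $\theta\in\R/2\pi\Z$ and $|s|\le1$, and put $f^{-1}(\theta,s)=(\theta+1,-s)$.
This map preserves area, and its iterates are uniformly Lipschitz.
For $n\ge1$ define
\[
g_n(\theta)=\prod_{k=1}^n\bigl(1-\cos(\theta+k)\bigr),\qquad
a_n(\theta,t)=t\sum_{k=0}^n\binom nk t^{n-k}g_n(\theta-k).
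\]
The function $g_n$ is nonnegative and vanishes exactly at $-1,\dots,-n$.
The $n+1$ points $\theta-k$ are distinct on the circle, so at least one $g_n(\theta-k)$ is positive.
Thus $a_n(\theta,\cdot)$ is strictly increasing on $[0,1]$, with $a_n(\theta,0)=0$.
The location of the zeros also gives
\begin{equation}\label{eq:factor}
\sum_{j\ge0}a_n(j,t)u^j=t\,(t+u)^n\sum_{j\ge0}g_n(j)u^j\qquad(|u|<1).
\end{equation}
Let $\chi_n$ be a smooth function that equals $0$ on $(-\infty,\frac1{n+1}]$, equals $1$ on $[\frac1n,\infty)$, and increases strictly in between. Set
\[
h(\theta,s)=\cos\theta+v(\theta,s),\qquad
v(\theta,s)=\sum_{n\ge1}\epsilon_n\bigl[a_n(\theta,\chi_n(s))-a_n(\theta,\chi_n(-s))\bigr],
\]
where $\epsilon_n>0$ is so small that the $n$-th term has $\mathcal C^n$ norm at most $2^{-n}/\pi$.
Then $v$ is smooth, is odd and strictly increasing in $s\in[-1,1]$, and satisfies $|\partial_\theta v|\le1/\pi$.

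\emph{Distinguishability.}
Suppose $d_0=\dots=d_7=0$.
After exchanging $x$ and $x'$ if necessary, write $f^{-1}(x)=(\phi-\tau,s)$ and $f^{-1}(x')=(\phi+\tau,s')$ with $0\le\tau\le\pi/2$.
Changing $\theta$ by $2\tau$ changes $v$ by at most $2\tau/\pi\le\sin\tau$.
Therefore, for $0\le j\le7$,
\[
0=d_j\ge\bigl(2\sin(\phi+j)-1\bigr)\sin\tau+(-1)^j\bigl[v(\phi+\tau+j,s)-v(\phi+\tau+j,s')\bigr].
\]
One of $\phi,\dots,\phi+6$ lies in $[\pi/2-1,\pi/2]$ modulo $2\pi$.
So two consecutive indices $j\le7$ satisfy $\sin(\phi+j)\ge\cos1>1/2$.
The square bracket has the sign of $s-s'$, so the last term is nonnegative for one of these two indices.
This forces $\tau=0$, and then $d_0=0$ gives $s=s'$.

\emph{Non-injectivity.}
Given $p$ and $\beta$, choose $s\in(\frac1{p+1},\frac1p)$ with $\chi_p(s)=\beta$.
Take $x=f(0,s)$ and $x'=f(0,\frac1{p+1})$.
Only the $p$-th term of $v$ contributes to the output differences, and $d_j=(-1)^j\epsilon_pa_p(j,\beta)$.
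By \eqref{eq:factor} with $u=-w$, the function $F$ has the factor $(\beta-w)^p$.
Hence $\zeta(x)=\zeta(x')$.
\end{proof}

The last example shows that Theorem~\ref{thm:main}(b) does not extend to $\beta=1/L$ for any $L>1$.
Its output is injective, so the hypothesis printed in \cite{Tang} holds for every $m$.
Unlike the first two examples, it is only Lipschitz and has no invariant measure of full support.

\begin{proposition}\label{prop:sharp}
For each $\beta\in(0,1)$ there are bi-Lipschitz maps $f$ and $h$ on $\X=[-1,1]$ that satisfy Assumption~\ref{as:L} with $m=1$ and $L=1/\beta$, and for which the deep KKL mapping with pole $\beta$ is not injective at any order.
\end{proposition}

\begin{proof}
We start with a variant of Prouhet's product construction (see \cite{AS}).
Let $P_0=1$ and $P_{n+1}(t)=(1+t^{k_n})P_n(t)$, where $N_n=\deg P_n$ and $k_n$ is the odd member of $\{N_n,N_n+1\}$.
The two copies of $P_n$ in this product overlap in at most one term.
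By induction, all coefficients of $P_n$ up to degree $N_n$ lie in $\{1,2\}$, the first and last equal $1$, and $(1+t)^n$ divides $P_n$.
Consequently
\begin{equation}\label{eq:b}
\frac{P_n(t)}{1-\beta^2t}=\sum_{j\ge0}b_{n,j}\,\beta^{2(j-N_n)_+}\,t^j,
\qquad 1\le b_{n,j}\le\frac2{1-\beta^2}.
\end{equation}

Let $\psi(t)=\min\{t/\beta,\,1-\beta+\beta t\}$ on $[0,1]$, and put $f^{-1}(x)=-\operatorname{sgn}(x)\,\psi(|x|)$.
The slope of $\psi$ changes from $1/\beta$ to $\beta$ at $a=\beta/(1+\beta)$.
Choose disjoint nondegenerate closed intervals $\J_n\subset(a,\psi(a))$, $n\ge1$.
The intervals $f^i(\J_n)$, for $i\in\Z$ and $n\ge1$, are pairwise disjoint and have lengths $\beta^{|i|}|\J_n|$.
Let $h$ be a primitive of the function that equals $b_{n,j}$ on $f^{N_n-j}(\J_n)$, for $n\ge1$ and $j\ge0$, and equals $1$ elsewhere.
The bounds on the slopes of $\psi$ and $h$ give Assumption~\ref{as:L}.

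Given $p$, let $x,x'$ be the endpoints of $f^{N_p+1}(\J_p)$, labeled so that $d_0>0$.
As $f$ reverses order, $d_j=(-1)^jb_{p,j}\beta^{|j-N_p|}|\J_p|$.
By \eqref{eq:b},
\[
F(w)=\beta^{N_p}|\J_p|\,\frac{P_p(-w/\beta)}{1+\beta w},
\]
which vanishes to order at least $p$ at $\beta$.
\end{proof}

\section{Data-Driven Computation of the Inverse}\label{sec:data}
Suppose now that $\zeta$ is injective, with inverse $\zeta^\dagger$ on $\zeta(\X)$.
States $x^{(1)},\dots,x^{(n)}$ are drawn independently from a probability measure $\nu$.
The points $z_i=\zeta(x^{(i)})$, with law $\nu_z$, are known only through approximations satisfying $\|\tilde z_i-z_i\|\le\varepsilon$.
In Algorithm~1 of \cite{Tang}, these come from truncating the series for $\zeta$ to a history of length $\ell$.

Let $\kappa$ be a continuous positive semidefinite kernel on $\R^p$, with reproducing kernel Hilbert space $\mathcal N_\kappa$, and write $\kappa_z=\kappa(z,\cdot)$.
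The $k$-th component of the kernel ridge estimator $\widehat{\zeta^\dagger}$ minimizes
\begin{equation}\label{eq:KRR}
\frac1n\sum_{i=1}^n\bigl(\varphi(\tilde z_i)-x^{(i)}_k\bigr)^2+\alpha\|\varphi\|^2_{\mathcal N_\kappa}
\qquad\text{over }\varphi\in\mathcal N_\kappa .
\end{equation}
We keep the range condition of \cite{Tang}.

\begin{assumption}\label{as:range}
Each component of $\zeta^\dagger$ agrees on $\zeta(\X)$ with $\int u(z)\kappa_z\,\mathrm d\nu_z(z)$ for some $u\in\mathcal L^2_{\nu_z}$.
\end{assumption}

\subsection{A counterexample at fixed truncation length}
Theorem~3 of \cite{Tang} claims the uniform error bound $c_{\mathsf{KRR}}n^{-1/6}\log(2/\delta)+c_{\zeta^\dagger}\varepsilon$ with confidence $1-\delta$.
Here $c_{\zeta^\dagger}$ is the Lipschitz constant of an extension of $\zeta^\dagger$.
No constant $c_{\mathsf{KRR}}$ independent of $n$ makes this true in general.

Indeed, take $\X=[9,10]$, $f(x)=h(x)=x$, $\nu$ uniform, $p=m=1$, $\beta=1/2$, and $\ell=2$.
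Then $\zeta(x)=x$, $\tilde z_i=\frac34x^{(i)}$, and $c_{\zeta^\dagger}=1$.
The truncation bound of \cite{Tang} equals $\varepsilon=5/2$.
With $\chi(z)=\min\{1,(z-9)_+\}$, let
\[
\kappa(z,z')=zz'\bigl[\chi(z)\chi(z')+(1-\chi(z))(1-\chi(z'))\bigr].
\]
The functions $z\chi(z)$ and $z(1-\chi(z))$ are linearly independent in $\mathcal L^2_{\nu_z}$.
Some $u$ therefore has inner product $1$ with both, which gives Assumption~\ref{as:range}.
But the estimator is a linear combination of the $\kappa_{\tilde z_i}$, all of which vanish at $10$.
Its error at $x=10$ is thus $10$ for every $n$ and $\alpha$, whereas the claimed bound tends to $5/2$.

\subsection{A corrected error bound}
We measure the input error in $\mathcal N_\kappa$, by
\[
\omega=\sup\{\|\kappa_z-\kappa_{z'}\|_{\mathcal N_\kappa}:\ z\in\zeta(\X),\ \|z-z'\|\le\varepsilon\}.
\]
The proof below is the standard energy estimate for Tikhonov regularization under a source condition \cite{EHN}.
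Its only probabilistic input is Bernstein's inequality in the following form \cite[Lemma~2]{SZ}.
If $\xi_1,\dots,\xi_n$ are independent copies of a random element $\xi$ of a separable Hilbert space, with $\|\xi\|\le b$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:bern}
\Bigl\|\frac1n\sum_{i}\xi_i-\mathbb E\xi\Bigr\|
\le\frac{2b\log(2/\delta)}n+\sqrt{\frac{2\,\mathbb E\|\xi\|^2\log(2/\delta)}n}.
\end{equation}

\begin{theorem}\label{thm:KRR}
Suppose that $\zeta$ is injective, that Assumption~\ref{as:range} holds, and that $\kappa(z,z)\le1$ for all $z$.
Take $\alpha=\omega+1/n$.
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{x\in\X}\bigl\|\widehat{\zeta^\dagger}(\zeta(x))-x\bigr\|\le c\,\bigl(n^{-1/2}+\sqrt\omega\bigr)\log\frac2\delta ,
\]
where $c$ depends only on $d_x$ and the $\mathcal L^2_{\nu_z}$ norms of the functions $u$.
\end{theorem}

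\begin{proof}
Put $\Lambda=\log(2/\delta)\ge\log2$, and let $c$ denote constants of the stated kind.
Fix a component $g=\int u\,\kappa_z\,\mathrm d\nu_z$, with estimator $\hat g$, and let $U=\|u\|_{\mathcal L^2_{\nu_z}}$.
Unmarked norms and inner products are those of $\mathcal N_\kappa$; note that $\|g\|\le U$.
On $\R^n$ we use $\ip ab_n=\frac1n\sum_ia_ib_i$ and its norm $\|\cdot\|_n$.

Let $\bar u=u\,\mathbf 1_{\{|u|\le\sqrt n\}}$, $a_i=\bar u(z_i)$, and $g_n=\frac1n\sum_ia_i\kappa_{\tilde z_i}$.
The variable $\bar u(z)\kappa_z$ has norm at most $\sqrt n$, second moment at most $U^2$, and mean within $U^2/\sqrt n$ of $g$.
The variable $\bar u(z)^2$ is at most $n$, has second moment at most $nU^2$, and has mean at most $U^2$.
Apply \eqref{eq:bern} to both, with $\delta/(2d_x)$ in place of $\delta$.
Replacing $z_i$ by $\tilde z_i$ moves $\frac1n\sum_ia_i\kappa_{z_i}$ by at most $\omega\|a\|_n$.
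So, with probability at least $1-\delta$, all components satisfy
\begin{equation}\label{eq:event}
\|a\|_n\le c\Lambda,\qquad\|g-g_n\|\le c\Lambda(n^{-1/2}+\omega).
\end{equation}

Put $e=\hat g-g$, $v_i=e(\tilde z_i)$, and $\rho_i=g(z_i)-g(\tilde z_i)$, so that $|\rho_i|\le U\omega\le U\alpha$.
Stationarity of \eqref{eq:KRR} in the direction $e$ reads $\ip{v-\rho}{v}_n+\alpha\ip{g+e}{e}=0$.
Since $\ip{g_n}{e}=\ip av_n$, this gives
\[
\|v\|_n^2+\alpha\|e\|^2
=\ip{\rho-\alpha a}{v}_n-\alpha\ip{g-g_n}{e}
\le\|v\|_n^2+\tfrac14\|\rho-\alpha a\|_n^2+\alpha\|g-g_n\|\,\|e\| .
\]
Hence $\|e\|\le\|g-g_n\|+\frac12\sqrt\alpha\,(U+\|a\|_n)$.
The result follows from \eqref{eq:event}, $\omega\le2$, and $\sup|e|\le\|e\|$.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:KRR}, the bound claimed in \cite{Tang} is recovered whenever $\omega\le n^{-1/3}$.
For the Gaussian kernel $\exp(-\|z-z'\|^2/\sigma^2)$, one has $\omega\le\sqrt2\,\varepsilon/\sigma$.
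The truncation error decays exponentially in $\ell$, so histories of length a large multiple of $\log n$ then give the rate $n^{-1/2}$.
We do not treat the single-orbit and snapshot results, Theorems~4 and~5 of \cite{Tang}.
\end{remark}

\section{Conclusions}\label{sec:concl}
Two states have the same deep KKL image exactly when the generating function of their output differences has a zero of order at least $p$ at the pole.
Distinguishability in a uniform time does not bound the order of such zeros.
It therefore guarantees separation at any prescribed resolution by a long cascade, but not injectivity.
Under Assumption~\ref{as:L} and $\beta L<1$, the maximum principle supplies the missing bound and an explicit sufficient order.
The counterexamples concern the general guarantee: they do not decide whether the particular observer tested on the Lorenz system in \cite{Tang} is injective.

\end{document}
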